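\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Amat}{\boldsymbol{A}}
\newcommand{\Dmat}{\boldsymbol{D}}
\newcommand{\Hmat}{\boldsymbol{H}}
\newcommand{\Imat}{\boldsymbol{I}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\dv}{\boldsymbol{d}}
\newcommand{\ev}{\boldsymbol{e}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\vvt}{\tilde{\boldsymbol{v}}}
\newcommand{\ts}{^{\top}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Convergence of GAP-net\\ for Snapshot Compressive Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
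In snapshot compressive imaging (SCI), $B$ frames are recovered from a single coded frame. Meng, Jalali and Yuan introduced the SCI decoder GAP-net, and their main theorem states that, with generative denoisers and Gaussian masks, its error contracts from stage to stage up to an additive term. In this paper, we give a short proof that involves no contraction. We show that a single stage already brings the error below the additive term, whatever the error of the preceding stage. The proof consists of one application of Hoeffding's inequality, a union bound and a quadratic inequality. It removes two hypotheses of the theorem and yields the stated constants whenever the pixel range $\rho$ is at least $1$. For $\rho<1$, we prove the theorem with one coefficient in the probability bound corrected, and we show by an example that it is false without a correction.
\end{abstract}

\begin{IEEEkeywords}
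Snapshot compressive imaging, Generalized alternating projection, Deep unfolding, Generative models, Convergence
\end{IEEEkeywords}

\section{Introduction}

A snapshot compressive imaging (SCI) camera multiplies each frame of a video, or each band of a spectral image, by a mask and records only the sum~\cite{survey}. Reconstruction therefore relies on a model of the signal. GAP-net~\cite{gapnet} unfolds the generalized alternating projection (GAP) algorithm~\cite{gap} into $K$ stages, each made of a linear correction and a trained denoiser.

The main theorem of Meng, Jalali and Yuan~\cite[Theorem~1]{gapnet} treats denoisers that project onto the range of a Lipschitz generative function.\footnote{All statements and numbering refer to the arXiv paper~\cite{gapnet}. We have not compared it with the later journal article~\cite{journal}.} It bounds the error at stage $k$ by a fraction of the error at stage $k-1$, plus additive terms, one of which is $2B\delta_k$. Here $B$ is the number of frames and $\delta_k$ is the distortion of the $k$-th generative function. In this paper, we prove that the error is at most $2B\delta_k$ by itself. This stronger statement turns out to be the easier one to prove.

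\subsection{Related work}

Jalali and Yuan~\cite[Theorem~5]{jy} proved an error recursion for GAP with projection onto a finite codebook. Zhao and Jalali~\cite[Theorem~5.1]{zj} obtained a recursion of the same form for projected gradient descent with binary masks. The argument in~\cite{gapnet}, which is the only proof of the GAP-net theorem that we know, carries this approach over to generative functions. To obtain a contraction factor, it rescales two consecutive error vectors to unit length. It must then control how these unit vectors move when the latent variables are quantized, and bound their entries. These steps require both errors to be bounded from below, and they take up a large part of the proof.

For dense Gaussian measurements, Plan, Vershynin and Yudovina~\cite{pvy} showed that one projection of a linear estimate onto the signal set can be accurate. Liu and Liu~\cite{ll} proved such a result for Lipschitz generative models. We apply their one-projection viewpoint to a stage of GAP-net, uniformly over the input of that stage.

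The tools that we use are known. The step size that makes the linear correction unbiased comes from~\cite{jy}. The pixel-wise use of Hoeffding's inequality appears in~\cite{gapnet}, the nearest-point inequality appears in~\cite{gapnet,ll}, and covering the range of a generative function through its latent space goes back to Bora {\em et al.}~\cite{bora}. Apart from Hoeffding's inequality, everything we need is proved below.

\subsection{Contributions of this work}

\begin{itemize}
\item We prove the convergence theorem of GAP-net without rescaling any vector and without relating the errors of consecutive stages. The perturbation analysis of unit vectors disappears, together with the two lower-bound hypotheses on the errors.
\item The theorem follows from a bound for one stage (Theorem~\ref{thm:one}). Its concentration exponent is of order $n\delta_k^2/(B^2\rho^2)$, where $n$ is the number of pixels and $\rho$ is their range. The exponent in~\cite{gapnet} is at most of order $n\delta_k^4/(B^2\rho^4)$.
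\item We obtain the constants stated in~\cite{gapnet} for all $\rho\ge1$. This includes pixel values in $[0,1]$ or $[0,255]$. We show that the stated probability can fail for small $\rho$, and we prove a corrected bound for all $\rho<1$.
\end{itemize}

\section{GAP-net for SCI}

\subsection{Forward Model}

Let $\Xc=[-\rho/2,\rho/2]$, and let $\Qc\subset\Xc^{nB}$ be a class of signals with $B$ frames of $n$ pixels. A fixed signal $\xv^*\in\Qc$ is measured as
\begin{equation}
\yv=\Hmat\xv^*,\qquad \Hmat=[\Dmat_1,\dots,\Dmat_B],\qquad \Dmat_b={\rm diag}(D_{b1},\dots,D_{bn}),
\end{equation}
where the $D_{bi}$ are i.i.d.\ $\mathcal N(0,1)$. On $\mathbb R^{nB}$ we use the normalized inner product and norm
\[
\langle\av,\ev\rangle=\frac{\av\ts\ev}{nB},\qquad \|\av\|=\frac{\|\av\|_2}{\sqrt{nB}}.
\]
If $\av$ is the difference of two points of $\Xc^{nB}$, then $\|\av\|\le\|\av\|_\infty\le\rho$. An {\em $\epsilon$-net} of a set $\Sc$ is a subset of $\Sc$ that has a point within $\|\cdot\|$-distance $\epsilon$ of every point of $\Sc$.

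\subsection{The Decoder}

Let $\Uc\subset[-1,1]$. Stage $k$ uses a generative function $g_k:\Uc^{\eta_k}\to\Xc^{nB}$ that is $L_k$-Lipschitz for the Euclidean norms. We write $\Sc_k$ for its range. The function {\em covers $\Qc$ with distortion $\delta_k>0$} if every point of $\Qc$ is within $\|\cdot\|$-distance $\delta_k$ of a point of $\Sc_k$. Starting from any $\vv^{(0)}$, GAP-net computes
\begin{align}
\xv^{(k)}&=\vv^{(k-1)}+B\Hmat\ts(\Hmat\Hmat\ts)^{-1}(\yv-\Hmat\vv^{(k-1)}),\label{eq:x}\\
\vv^{(k)}&\in\arg\min_{\vv\in\Sc_k}\|\xv^{(k)}-\vv\|,\label{eq:v}
\end{align}
for $k=1,\dots,K$. Let $\vvt_k$ be a fixed point of $\Sc_k$ closest to $\xv^*$.

This is the setting analyzed in~\cite[Section~VII]{gapnet}, including the noiseless measurements and the factor $B$ in~\eqref{eq:x}. As in that paper, the minima are assumed to be attained. Ties may be broken arbitrarily.

\section{Theoretical Analysis}

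Given $\zeta\in(0,1)$ and $\lambda>0$, the constants of~\cite[Theorem~1]{gapnet} are
\begin{equation}
\gamma_k=L_k\delta_k^{\zeta}\sqrt{\frac{\eta_k}{nB}},\qquad
\alpha_k=2(1+2B)\Big(\gamma_k\Big(1+\frac1{1-\gamma_k}\Big)\Big)^{1/2},\label{eq:gamma}
\end{equation}
and, with $\log$ taken in base $2$,
\begin{equation}
E_k=\frac{2\lambda^2n\delta_k^4(1-\gamma_k)^4}{4B^2\rho^4},\qquad
p_k=\exp\Big[-E_k+2\ln2\,\Big((1-\zeta)\log\frac1{\delta_k}+1\Big)\eta_k\Big].\label{eq:p}
\end{equation}

\begin{theorem}\label{thm:main}
Let each $g_k$ cover $\Qc$ with distortion $\delta_k$, where $\delta_K\le\dots\le\delta_1$ and $\eta_1\le\dots\le\eta_K$. Suppose that $\gamma_k<1$ and $0<\lambda<0.5-\alpha_k$ for $k=1,\dots,K-1$. If $\rho\ge1$, then with probability larger than $1-\sum_{k=1}^{K-1}p_k$, all stages $2\le k\le K-1$ satisfy
\begin{equation}
\|\vvt_k-\vv^{(k)}\|\le2B\delta_k,\label{eq:floor}
\end{equation}
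and in particular
\begin{equation}
\|\vvt_k-\vv^{(k)}\|\le2(\lambda+\alpha_k)\|\vvt_{k-1}-\vv^{(k-1)}\|+(\lambda+\alpha_k)(\delta_k+\delta_{k-1})+2B\delta_k.\label{eq:rec}
\end{equation}
If $\rho<1$, the same holds with the coefficient $1-\zeta$ in~\eqref{eq:p} replaced by $1$. In both cases, stage $k=1$ is included if $\vv^{(0)}$ lies in the range of a generative function $g_0$ with $\delta_0\ge\delta_1$, $\eta_0\le\eta_1$ and $\gamma_0<1$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

Inequality~\eqref{eq:rec} is the conclusion of~\cite[Theorem~1]{gapnet}. There it is asserted under the additional hypotheses
\begin{equation}
\|\vv^{(k)}-\vvt_k\|\ge\delta_k\quad\text{and}\quad\|\vv^{(k-1)}-\vvt_k\|\ge\delta_k,\label{eq:side}
\end{equation}
which we do not need. The condition $\gamma_k<1$ is implicit in~\cite{gapnet}, where $\delta_k(1-\gamma_k)$ serves as a positive lower bound on a norm. For $k=1$, inequality~\eqref{eq:rec} refers to $\vvt_0$ and $\delta_0$, so it is meaningful only when some $g_0$ is given. Any deterministic $\vv^{(0)}\in\Xc^{nB}$ qualifies, with $g_0$ constant. Section~\ref{sec:small} shows that some change is unavoidable when $\rho$ is small.

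\section{Proof of the main result}\label{sec:proof}

We begin with a bound for a single stage, in which the generative functions enter only through the sizes of their nets. Theorem~\ref{thm:main} is then obtained by counting the cells of a grid.

We use Hoeffding's inequality~\cite[Theorem~2]{hoeffding} in the following form. If $Z_1,\dots,Z_n$ are independent and $|Z_i|\le c_i$, then for $t>0$,
\[
\Pr\Big(\sum_{i=1}^n({\rm E}[Z_i]-Z_i)>t\Big)\le\exp\Big(-\frac{t^2}{2\sum_ic_i^2}\Big).
\]

\begin{theorem}\label{thm:one}
Let $g_k$ cover $\Qc$ with distortion $\delta$, and let $\vv^{(k-1)}\in\Sc_{k-1}$, possibly depending on $\Hmat$. Set $\epsilon=\delta^2/(B\rho)$, and suppose that $\Sc_{k-1}$ and $\Sc_k$ have $\epsilon$-nets $\Tc_{k-1}$ and $\Tc_k$ with at most $N$ points each. Then
\[
\Pr\big(\|\vv^{(k)}-\vvt_k\|>4\delta\big)\le N^2\exp\Big(-\frac{n\delta^2}{8B^2\rho^2}\Big).
\]
\end{theorem}

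\begin{proof}[Proof of Theorem~\ref{thm:one}]
The error never exceeds $\rho$, so we may assume that $\delta\le\rho$. With $\Amat=\Imat-B\Hmat\ts(\Hmat\Hmat\ts)^{-1}\Hmat$, the update~\eqref{eq:x} reads
\begin{equation}
\xv^{(k)}=\xv^*+\Amat(\vv^{(k-1)}-\xv^*).\label{eq:A}
\end{equation}
For $\av\in\mathbb R^{nB}$, let $\av_i\in\mathbb R^B$ collect its entries at pixel $i$. Let $\dv_i=(D_{1i},\dots,D_{Bi})\ts$ and $\uv_i=\dv_i/\|\dv_i\|_2$. Since $(\Hmat\av)_i=\dv_i\ts\av_i$, the matrix $\Amat$ acts on pixel $i$ as $\Imat-B\uv_i\uv_i\ts$. This block has the eigenvalue $1-B$ once and the eigenvalue $1$ with multiplicity $B-1$, so $\|\Amat\av\|\le(B-1)\|\av\|$. Moreover, ${\rm E}[\uv_i\uv_i\ts]=\Imat/B$, because the off-diagonal entries vanish by sign symmetry, while the diagonal entries are equal and sum to one.

Fix $\av$ and $\ev$ with $\|\av\|_\infty\le\rho$. Then $\langle\Amat\av,\ev\rangle=\sum_i({\rm E}[Z_i]-Z_i)$, where the variables $Z_i=(\uv_i\ts\av_i)(\uv_i\ts\ev_i)/n$ are independent. They satisfy $|Z_i|\le c_i$ with $c_i=\sqrt B\rho\|\ev_i\|_2/n$, and $\sum_ic_i^2=B^2\rho^2\|\ev\|^2/n$. By Hoeffding's inequality, the bound
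\begin{equation}
\langle\Amat\av,\ev\rangle\le\frac\delta2\|\ev\|\label{eq:conc}
\end{equation}
fails with probability at most $\exp(-n\delta^2/(8B^2\rho^2))$. (It never fails if $\ev=\boldsymbol0$.) By the union bound, it suffices to prove that the error is at most $4\delta$ whenever~\eqref{eq:conc} holds for all pairs in $(\Tc_{k-1}-\xv^*)\times(\Tc_k-\vvt_k)$.

Now take $\av=\vv^{(k-1)}-\xv^*$ and $\ev=\vv^{(k)}-\vvt_k$. Choose such a pair $(\av',\ev')$ with $\|\av-\av'\|\le\epsilon$ and $\|\ev-\ev'\|\le\epsilon$. Since $\|\ev\|\le\rho$ and $\|\av'\|\le\rho$,
\begin{align*}
\langle\Amat\av,\ev\rangle
&=\langle\Amat\av',\ev'\rangle+\langle\Amat(\av-\av'),\ev\rangle+\langle\Amat\av',\ev-\ev'\rangle\\
&\le\frac\delta2(\|\ev\|+\epsilon)+2(B-1)\rho\epsilon
\;\le\;\frac\delta2\|\ev\|+2B\rho\epsilon
\;=\;\frac\delta2\|\ev\|+2\delta^2.
\end{align*}
By~\eqref{eq:v}, $\|(\xv^{(k)}-\vvt_k)-\ev\|^2\le\|\xv^{(k)}-\vvt_k\|^2$. Expanding the square, and using~\eqref{eq:A} and $\|\xv^*-\vvt_k\|\le\delta$, we get
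\[
\|\ev\|^2\le2\langle\xv^*-\vvt_k,\ev\rangle+2\langle\Amat\av,\ev\rangle\le3\delta\|\ev\|+4\delta^2.
\]
Hence $(\|\ev\|-4\delta)(\|\ev\|+\delta)\le0$, that is, $\|\ev\|\le4\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to show, for each $k$, that~\eqref{eq:floor} fails with probability less than $p_k$. Write
\[
\delta=\delta_k,\qquad \eta=\eta_k,\qquad r=\frac\rho\delta,\qquad \ell=\max_{j\in\{k-1,k\}}L_j\sqrt{\frac{\eta_j}{nB}}.
\]
Both $g_{k-1}$ and $g_k$ map the points of a latent cube of side $s$ to a set of $\|\cdot\|$-diameter at most $\ell s$. Since $\gamma_j<1$ and $\delta_j\ge\delta$ for both values of $j$, we have $\ell\le\delta^{-\zeta}$.

In three cases~\eqref{eq:floor} cannot fail. If $B=1$, then $\Amat=\boldsymbol0$, so $\vv^{(k)}$ and $\vvt_k$ are both within $\delta$ of $\xv^*$. If $r\le2B$, then $\Sc_k$ has diameter at most $\rho\le2B\delta$. If $\delta\ge1$, then $\Sc_k$ has diameter at most $2\ell\le2\le2B\delta$. We may thus assume that $r>2B\ge4$ and $\delta<1$.

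Let $M=\delta^{\zeta-1}$ if $\rho\ge1$, and $M=1/\delta$ if $\rho<1$. In both cases $1/\delta\le Mr$, and $\ell/\delta\le\delta^{-2}$. Therefore
\begin{equation}
p_k=(2M)^{2\eta}e^{-E_k},\qquad M\ge1,\qquad \ell/\delta\le(Mr)^2.\label{eq:M}
\end{equation}
Divide $[-1,1]$ into $m=\lfloor1+2\ell/\epsilon\rfloor$ equal intervals. For $j=k-1,k$, pick one point of $\Uc^{\eta_j}$ from each cell of the resulting grid that contains one. The images of these points form an $\epsilon$-net of $\Sc_j$ of size at most $m^\eta$. As $1+s^2\le2^s$ for $s\ge16$,
\[
m\le1+2Br\,\frac\ell\delta\le1+M^2r^4\le(2M)^{r^2}.
\]
Also, $\lambda<1/2$ gives $n\delta^2/(8B^2\rho^2)>r^2E_k$. Since $4\delta\le2B\delta$, Theorem~\ref{thm:one} shows that~\eqref{eq:floor} fails with probability less than
\[
(2M)^{2\eta r^2}e^{-r^2E_k}=p_k^{\,r^2}.
\]
This is at most $p_k$ if $p_k\le1$. If $p_k>1$, there is nothing to prove.
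\end{proof}

\section{Discussion of the Constants}

This section compares Theorem~\ref{thm:main} with the statements in~\cite{gapnet}. It is not needed for the proof above.

\subsection{A Counterexample for Small $\rho$}\label{sec:small}

The last step of the proof in~\cite{gapnet} takes $b_k=\lceil(1-\zeta)\log(1/\delta_k)\rceil$ quantization bits and bounds $2^{-b_k}/\delta_k$ by $\delta_k^{\zeta}$. This quantity is in fact of order $\delta_k^{-\zeta}$. Theorem~\ref{thm:main} shows that the statement survives for $\rho\ge1$. The following example shows that it does not survive for all $\rho$, even under~\eqref{eq:side}.

Take $B=2$, $K=3$, $\Qc=\{\boldsymbol0\}$, $\Uc=[-1,1]$, $\eta_k=1$ and $\lambda=1/4$. Let $h:[-1,1]\to[-2,2]^{2n}$ be a piecewise linear curve through $\boldsymbol0$ and through all points of a finite $0.05$-net of that cube. For $c\in(0,1)$, set
\[
\rho=4c,\qquad g_1\equiv c\boldsymbol1,\quad\delta_1=c,\qquad g_2=g_3=ch,\quad\delta_2=\delta_3=0.05c.
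\]
Then $\vv^{(1)}=\vvt_1=c\boldsymbol1$ and $\vvt_2=\boldsymbol0$. For $B=2$ the blocks of $\Amat$ are reflections, so $\xv^{(2)}=c\Amat\boldsymbol1$ has norm $c$ and lies in $[-2c,2c]^{2n}$. Hence $\|\vv^{(2)}-\vvt_2\|\ge0.95c$, and~\eqref{eq:side} holds for $k=2$. If $\alpha_2<1/4$, the right side of~\eqref{eq:rec} is at most $0.5\cdot1.05c+0.2c<0.95c$. So~\eqref{eq:rec} fails almost surely.

It remains to choose $n$, $c$ and $\zeta$, in this order. The ratios $\delta_k/\rho$ are absolute constants, so we can fix $n$ such that $E_1,E_2\ge4$ whenever $\gamma_1,\gamma_2\le1/2$. Fix $h$, with Lipschitz constant $L$. Then $\gamma_1=0$ and $\gamma_2\le cL$ for every $\zeta$, so a small $c$ ensures $\gamma_2\le1/2$ and $\alpha_2<1/4$. Finally, take $\zeta$ so close to $1$ that $(1-\zeta)\log(1/\delta_2)\le1$. Now~\eqref{eq:p} gives $p_1,p_2\le16e^{-4}<0.3$. The uncorrected statement would therefore give~\eqref{eq:rec} with probability above $0.4$.

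\subsection{Other Forms of the Bound}

One can also correct the statement by keeping~\eqref{eq:p} and writing $\delta_k^{-\zeta}$ for $\delta_k^\zeta$ in~\eqref{eq:gamma}. Our proof gives this version for every $\rho$, provided that the distortions are at most $\min(1,\rho)$. Indeed, $\gamma_j<1$ then implies $\ell\le\rho^\zeta$. Thus $\ell/\delta\le r^\zeta\delta^{\zeta-1}$, and~\eqref{eq:M} holds with $M=\delta^{\zeta-1}$.

The auxiliary result~\cite[Theorem~2]{gapnet} follows in the same way for every $\rho$. There, $\Uc$ meets $q$ quantization intervals of length $2^{-b_k}$, and the constants are
\[
\gamma_k=\frac{L_k2^{-b_k}}{\delta_k}\sqrt{\frac{\eta_k}{nB}}<1,\qquad p_k=q^{2\eta_k}e^{-E_k}.
\]
The proof given there uses $L_k$ as a Lipschitz constant of $g_{k-1}$ as well. Under that convention $\ell\,2^{-b_k}\le\delta$. If $q=1$, then $\Sc_k$ has diameter at most $\delta$. Otherwise we may assume $r>2B\ge4$ as before, and we split each interval into $\lceil Br\rceil\le r^2$ equal parts. This gives $\epsilon$-nets with $N\le(qr^2)^\eta\le q^{\eta r^2}$. By Theorem~\ref{thm:one}, \eqref{eq:floor} again fails with probability less than $p_k^{\,r^2}$.

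\section{Conclusions}

We derived the convergence theorem of GAP-net from a bound for a single stage. For every fixed input, the linear correction is an unbiased estimate of the signal. Under the hypotheses of the theorem, it concentrates well enough for one projection to reach the final error level, uniformly over the outputs of the preceding stage. These conclusions concern exact projections and step size $B$. The gain from additional stages that is observed for trained networks in~\cite{gapnet} lies outside this model, except to the extent that later stages have smaller distortion.

\begin{thebibliography}{10}

\bibitem{survey}
X.~Yuan, D.~J. Brady, and A.~K. Katsaggelos, ``Snapshot compressive imaging: Theory, algorithms, and applications,'' {\em IEEE Signal Processing Magazine}, vol.~38, no.~2, pp.~65--88, 2021.

\bibitem{gapnet}
Z.~Meng, S.~Jalali, and X.~Yuan, ``GAP-net for snapshot compressive imaging,'' arXiv:2012.08364, 2020.

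\bibitem{gap}
X.~Liao, H.~Li, and L.~Carin, ``Generalized alternating projection for weighted-$\ell_{2,1}$ minimization with applications to model-based compressive sensing,'' {\em SIAM Journal on Imaging Sciences}, vol.~7, no.~2, 2014.

\bibitem{journal}
Z.~Meng, X.~Yuan, and S.~Jalali, ``Deep unfolding for snapshot compressive imaging,'' {\em International Journal of Computer Vision}, vol.~131, 2023.

\bibitem{jy}
S.~Jalali and X.~Yuan, ``Snapshot compressed sensing: Performance bounds and algorithms,'' {\em IEEE Transactions on Information Theory}, vol.~65, no.~12, 2019. arXiv:1808.03661.

\bibitem{zj}
M.~Zhao and S.~Jalali, ``Theoretical characterization of effect of masks in snapshot compressive imaging,'' arXiv:2501.06653, 2025.

\bibitem{pvy}
Y.~Plan, R.~Vershynin, and E.~Yudovina, ``High-dimensional estimation with geometric constraints,'' {\em Information and Inference}, vol.~6, no.~1, 2017. arXiv:1404.3749.

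\bibitem{ll}
J.~Liu and Z.~Liu, ``Non-iterative recovery from nonlinear observations using generative models,'' in {\em Proc. CVPR}, 2022. arXiv:2205.15749.

\bibitem{bora}
A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis, ``Compressed sensing using generative models,'' in {\em Proc. ICML}, 2017.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' {\em Journal of the American Statistical Association}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
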